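# A SHORT PROOF THAT THE PROFILE CRITERIA FOR CONVEX HAZARD ESTIMATION ARE BATHTUB-SHAPED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jankowski and Wellner showed that the negative modified log-likelihood of a convex hazard rate, minimized over hazards with a prescribed antimode, is a bathtub-shaped function of that antimode. They showed the same for the least squares criterion. We obtain both results from one observation: two convex functions whose antimodes lie on either side of a point have a convex combination with an antimode at that point. The proof takes a few lines, uses no characterization of the estimators, and applies to any convex criterion. For the two hazard criteria we also prove that the minima are attained, under an almost surely satisfied condition on observations at the endpoints.

*Key words and phrases.* antimode, convex hazard rate, profile likelihood, quasi-convexity, least squares.

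## 1. Introduction

Let $X_1,\dots,X_n$ be independent lifetimes with a common density on $[0,\infty)$, and suppose that their hazard rate is convex. Write $X_{(n)}$ for the largest observation and $\mathbb F_n$ for the empirical distribution function. Two nonparametric estimators of the hazard are studied in [JW1], and each minimizes a criterion over the class $\mathcal K$ of nonnegative, real-valued convex functions on an interval $I$.

For the maximum likelihood estimator (MLE), take $T=X_{(n)}>0$ and $I=[0,T)$. The criterion is

$$
\psi(h)=\frac1n\sum_{i=1}^n\int_0^{X_i}h(t)\,dt-\frac1n\sum_{i:\,X_i<T}\log h(X_i). \tag{1.1}
$$

This is $-1/n$ times the log-likelihood, modified by omitting the term $\log h(X_{(n)})$.

For the least squares estimator (LSE), fix $0<T<\infty$ and take $I=[0,T]$. With $d\mathbb H_n(t)=d\mathbb F_n(t)/(1-\mathbb F_n(t-))$, the criterion is

$$
\varphi(h)=\frac12\int_0^T h^2(t)\,dt-\int_{[0,T]}h\,d\mathbb H_n
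=\frac12\int_0^T h^2(t)\,dt-\sum_{i:\,X_i\le T}w_i\,h(X_i), \tag{1.2}
$$

where $w_i=1/\#\{j:X_j\ge X_i\}\in(0,1]$.

A point $a\in[0,T]$ is an *antimode* of $h$ if $h$ is non-increasing on $I\cap[0,a]$ and non-decreasing on $I\cap[a,T]$. A function may have several antimodes. Let $\mathcal K(a)$ consist of the members of $\mathcal K$ with an antimode at $a$. The *profile* of a criterion $\Phi$ is

$$
P(a)=\inf_{h\in\mathcal K(a)}\Phi(h),\qquad 0\le a\le T.
$$

Jankowski and Wellner [JW1] compute $P(a)$ by support reduction and search over $a$ by bisection. The search rests on their main theoretical result, Propositions 2.8 and 3.5 of [JW1]: for $\Phi=\varphi$ and for $\Phi=\psi$, the profile does not decrease as $a$ moves away from an antimode of the estimator.

Their proof treats the two criteria separately. For each, they write hazards as mixtures of hinge functions and derive Fenchel conditions for the constrained minimizer. They then compare three minimizers, using an auxiliary affine function to extend one of the Fenchel inequalities to a larger interval. A revised version of the report appeared as [JW2]. The comparison made here is with [JW1]; I have not examined the proof printed in [JW2].

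None of these steps is needed. Suppose that $a<b<c$, that $f$ has an antimode at $a$, and that $g$ has one at $c$. At the point $b$, the slope of $f$ is nonnegative and the slope of $g$ is nonpositive. Some mixture of $f$ and $g$ therefore has slope zero at $b$, and so has an antimode there. A convex criterion is no larger at this mixture than at the worse of $f$ and $g$. Hence

$$
P(b)\le\max\{P(a),P(c)\}, \tag{1.3}
$$

and taking one of the outer points to be an antimode of the estimator gives the bathtub shape.

The ingredients are familiar. The existence of the mixture is a one-dimensional case of the weighted-sum principle of convex multi-objective optimization; see [BV, Section 4.7.4]. Mixing two feasible points is also the usual way to show that a likelihood-based confidence set for a linear functional is convex; see [Owe] and [BPSOK, Proposition 2.5]. For a linear functional the mixing weight depends only on $a,b,c$, whereas here it also depends on $f$ and $g$. The contribution of this note is to apply these ideas to the antimode.

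Section 2 states the result for a general convex criterion, and Section 3 specializes it to the LSE and the MLE. Section 4 gives an example showing that the conclusion cannot be strengthened to strict monotonicity or to convexity. Proofs are in the Appendix. Uniqueness and finite support of the estimators, and convergence of the support reduction algorithm, are separate results of [JW1]. They are neither used nor reproved here.

## 2. Convex Criteria

In this section $I$ is either $[0,T)$ or $[0,T]$, and the data play no role.

**Lemma 2.1.** *Let $0\le a<b<c\le T$, and let $f\in\mathcal K(a)$ and $g\in\mathcal K(c)$. Then $(1-\lambda)f+\lambda g\in\mathcal K(b)$ for some $\lambda\in[0,1]$.*

**Proposition 2.2.** *Let $\Phi:\mathcal K\to(-\infty,\infty]$ be convex. Then its profile satisfies (1.3) whenever $0\le a<b<c\le T$.*

**Remark 2.3.** The same proof applies if each $\mathcal K(a)$ is replaced by $\mathcal C\cap\mathcal K(a)$, where $\mathcal C$ is a convex subset of $\mathcal K$ and $\inf\emptyset=\infty$. Indeed, a mixture of two members of $\mathcal C$ lies in $\mathcal C$.

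## 3. Least Squares and Maximum Likelihood Estimators

### 3.1. The bathtub shape

The results of [JW1] are stated for minima, so we also check that the infima are attained. This requires the following condition, which holds with probability one.

**(A)** No observation equals $0$. For the LSE, in addition, no observation equals $T$.

Nothing is lost by assuming (A). If it fails, raising the value of $h\equiv1$ at the offending endpoint preserves convexity and sends the criterion to $-\infty$, so no estimator exists.

**Lemma 3.1.** *Let $\Phi$ be $\varphi$ or $\psi$, and assume (A). Then $\Phi$ attains a finite minimum over $\mathcal K(a)$ for every $a\in[0,T]$. It also attains a finite minimum over $\mathcal K$, at a function that has an antimode.*

The next theorem contains Propositions 2.8 and 3.5 of [JW1].

**Theorem 3.2.** *Let $\Phi$ be $\varphi$ or $\psi$, and assume (A). Let $a_0$ be an antimode of a minimizer of $\Phi$ over $\mathcal K$. If $a_1,a_2\in[0,T]$ satisfy $a_0<a_1<a_2$ or $a_0>a_1>a_2$, then*

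$$
\min_{h\in\mathcal K}\Phi(h)=\min_{h\in\mathcal K(a_0)}\Phi(h)\le\min_{h\in\mathcal K(a_1)}\Phi(h)\le\min_{h\in\mathcal K(a_2)}\Phi(h).
$$

*Thus the profile is non-increasing on $[0,a_0]$ and non-decreasing on $[a_0,T]$.*

Lemma 3.1 serves only to supply $a_0$ and to justify writing "min". The inequalities come from Proposition 2.2 alone.

### 3.2. Practical considerations

**Bisection.** Suppose that $a<b$ and $P(a)<P(b)$. By (1.3), $P(c)\ge P(b)$ for all $c\ge b$, so $[b,T]$ can be discarded from the search. Likewise, $[0,a]$ can be discarded if $P(a)>P(b)$.

**Fixed grids.** It was observed numerically in [JW1, Section 2.2.1] that the bathtub shape survives when changes of slope are restricted to a grid. For a fixed grid, the continuous piecewise linear members of $\mathcal K$ with knots in that grid form a convex set. By Remark 2.3, the exact gridded profile therefore satisfies (1.3). This argument does not cover adaptively refined grids, or the error from stopping an iteration early.

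## 4. An Example

Consider the LSE with $n=1$, $X_1=3/4$ and $T=1$, so that

$$
\varphi(h)=\frac12\int_0^1h^2(t)\,dt-h(3/4).
$$

Let $a\ge3/4$ and $h\in\mathcal K(a)$, and put $y=h(3/4)$. Jensen's inequality and monotonicity on $[0,a]$ give $\int_0^1h\ge h(1/2)\ge y\ge0$. Hence

$$
\varphi(h)\ge \tfrac12y^2-y\ge-\tfrac12,
$$

with equality throughout for $h\equiv1$. Thus $P=-1/2$ on $[3/4,1]$. On the other hand, $h(t)=2t$ belongs to $\mathcal K(0)$ and gives $P(0)\le-5/6$.

The profile is therefore constant on an interval at a level above its minimum. In particular, it is not convex, and the last inequality in Theorem 3.2 can be an equality even when the preceding one is strict.

## Appendix

*Proof of Lemma 2.1.* Since $b$ is interior to $I$, the right derivatives of $f$ and $g$ at $b$ exist and are finite. Since $a<b<c$, they satisfy $f'_+(b)\ge0\ge g'_+(b)$. Choose $\lambda\in[0,1]$ with

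$$
(1-\lambda)f'_+(b)+\lambda g'_+(b)=0.
$$

Then $h=(1-\lambda)f+\lambda g$ is nonnegative and convex, with $h'_+(b)=0$. By convexity, its chords to the left of $b$ have slope at most $0$, and its chords to the right have slope at least $0$. Hence $h\in\mathcal K(b)$. □

*Proof of Proposition 2.2.* Take any $f\in\mathcal K(a)$ and $g\in\mathcal K(c)$, and let $h\in\mathcal K(b)$ be the mixture given by Lemma 2.1. By convexity of $\Phi$,

$$
P(b)\le\Phi(h)\le\max\{\Phi(f),\Phi(g)\}.
$$

Now take the infimum over $f$ and over $g$. □

*Proof of Lemma 3.1.* This is a standard compactness argument, along the lines of [JW3, Proposition 2.6]. We use one textbook fact [Roc, Theorem 10.9]: a pointwise bounded sequence of finite convex functions on an open interval has a subsequence that converges pointwise to a finite convex function.

Let $h\in\mathcal K$ have $\Phi(h)<\infty$, so that $m=\int_0^Th$ is finite. For $0<t<T$, convexity implies that $h\ge h(t)$ throughout $(0,t)$ or throughout $(t,T)$. Therefore

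$$
h(t)\le \frac{m}{\min\{t,T-t\}}. \tag{A-1}
$$

By (A), every observation at which (1.1) or (1.2) evaluates $h$ lies in $[d,T-d]$, for some $d>0$ depending only on the data and $T$. From (A-1), and the Cauchy–Schwarz inequality in the second case, we get

$$
\psi(h)\ge \frac mn-\log\Big(1+\frac md\Big),
\qquad
\varphi(h)\ge\frac{m^2}{2T}-\frac{nm}{d}.
$$

Both lower bounds are continuous in $m\ge0$ and tend to infinity with $m$. Since $h\equiv1$ belongs to every $\mathcal K(a)$ and has a finite criterion value, all the infima are finite. Moreover, $m$ is bounded along any minimizing sequence with finite criterion values.

Take such a sequence in $\mathcal K(a)$, or in $\mathcal K$. By (A-1), a subsequence converges on $(0,T)$ to a nonnegative convex function $h$. The limit inherits the monotonicity constraints on $(0,T)$, if there are any. Formulas (1.1) and (1.2) involve only values on $(0,T)$. Fatou's lemma for the integrals and pointwise convergence for the remaining terms show that $\Phi(h)$ is at most the infimum.

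It remains to extend $h$ to the endpoints. Suppose that $h(0+)=\infty$; in the constrained case this forces $a>0$. Choose $\delta\in(0,d)$ with $h'_+(\delta)<0$, and with $\delta<a$ in the constrained case. Replace $h$ on $(0,\delta)$ by the line

$$
h(\delta)+h'_+(\delta)(t-\delta).
$$

This preserves convexity, nonnegativity and the monotonicity constraints. It leaves the values at the observations unchanged and does not increase $h$ anywhere, so it does not increase $\Phi$. If $h(T-)=\infty$, make the symmetric change at $T$.

Now $h$ extends to a continuous convex function on $[0,T]$, whose restriction to $I$ is the required minimizer. Any point where this extension is smallest is an antimode. □

*Proof of Theorem 3.2.* By Lemma 3.1, all the minima exist. Both criteria are convex, since $x\mapsto x^2$ and $x\mapsto-\log x$ are convex and the other terms are linear in $h$. Because $\mathcal K(a_0)$ contains a minimizer over $\mathcal K$, we have $\min_{\mathcal K}\Phi=P(a_0)\le P(a)$ for every $a$. In either ordering, $a_1$ lies between $a_0$ and $a_2$, so Proposition 2.2 gives

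$$
P(a_0)\le P(a_1)\le\max\{P(a_0),P(a_2)\}=P(a_2). \qquad\square
$$
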